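# The Limits of History-Free Gossip in Smartphone Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the dependence on vertex expansion can be reduced for simple gossip strategies in smartphone peer-to-peer networks. Newport, Weaver and Zheng proved that their random diffusion algorithm spreads $k$ tokens in $\tilde O(k/\alpha)$ time on $n$-node networks with expansion $\alpha$. They also gave a network on which no schedule beats $\Omega(k/\alpha)$. We ask what happens when a fast schedule does exist. Let $B$ be the optimal time to broadcast one rumor, and let
$$\Phi=\min\{1/\alpha,\ e^{\sqrt{2\ln n\ln B}}\}.$$
Suppose that $B=n^{o(1)}$ and that $B$ and $1/\alpha$ are superpolylogarithmic. We prove that random diffusion finishes in $k\Phi^{1+o(1)}$ time, with or without synchronized rounds. We then construct networks on which one rumor takes $\Phi^{1-o(1)}$ rounds for every history-free algorithm, and even for a central controller that sees a constant distance beyond the informed nodes. On these networks, asynchronous random diffusion can be forced to take $k\Phi^{1-o(1)}$ time, however it chooses tokens. A variant gives networks where gossip can be scheduled in $O(k+\log n)$ rounds, yet every history-free algorithm needs $2^{\Omega(\sqrt{\log n\log\log n})}$ rounds.

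## I. Introduction

In this paper, we study how much the known guarantees for simple gossip strategies in smartphone peer-to-peer networks can be improved. Our starting point is the *random diffusion* algorithm of Newport, Weaver and Zheng [1]. Each device repeatedly looks at the neighbors whose token sets differ from its own, and contacts one with the fewest tokens. The rule uses no clock and remembers no earlier step, which is why it can run without synchronized rounds. We determine what this simplicity costs on networks where information could be spread quickly.

We first recall the models and earlier bounds, and then describe the new results.

**The Mobile Telephone Model (MTM).** The MTM [2] is a synchronous model of scan-and-connect networking. In each round a node shows a short advertisement to all its neighbors, but it can open and accept only one connection each. The limit on accepted connections separates the MTM from the classical telephone model, where a node may answer any number of calls at once.

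**The Asynchronous Mobile Telephone Model (aMTM).** The aMTM [4] removes the rounds. An adversary controls the timing of advertisements and connections, and running time is measured in units of a maximum delay $\delta_{max}$ that the nodes do not know.

**Existing Results.** Ghaffari and Newport [2] showed that pushing a rumor to random uninformed neighbors takes $\tilde O(1/\alpha)$ rounds, where $\alpha$ is the vertex expansion. Gossip algorithms with time $\tilde O(k/\alpha)$ followed in [3], [4]. Random diffusion achieves $O((k/\alpha)\log n\log^2\Delta)$ in both models, where $\Delta$ is the maximum degree [1].

The $\Omega(k/\alpha)$ lower bound in [1] is a capacity argument: its network cannot carry the tokens any faster. It says nothing about networks with poor expansion and a fast schedule, such as a binary tree.

In the classical model, the dependence on expansion can be removed altogether [6], [7], [8]. In the MTM, Dinitz, Halldórsson, Newport and Weaver [5] come within polylogarithmic factors of optimal for all-to-all gossip by first building a low-degree spanning tree. All of these algorithms store information about the topology or about earlier contacts. For memoryless pushing, the classical $O(\Delta(\mathrm{diam}+\log n))$ bound [10] avoids expansion but is linear in $\Delta$. We know of no earlier analysis of random diffusion, or of the push rule of [2], in terms of the optimal broadcast time.

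**New Result #1: An Expansion-Free Upper Bound.** Suppose the network contains a spanning tree with maximum degree $d$ and diameter $D$. We prove that random diffusion, which knows nothing about this tree, finishes in time
$$O\!\left(kd\log^2 n\cdot e^{\sqrt{2\ln n\,\ln(8D\log 2\Delta)}}\right)$$
in both models. The time is therefore $kn^{o(1)}$ whenever one rumor can be broadcast in $B=n^{o(1)}$ rounds. The bound of [1] can be as large as $kn$ on such networks. We assume throughout that a node accepting a connection receives a token whenever the proposer has one that it lacks.

The idea is that a delay must be supported by many smaller delays. A node that stays busy for $x$ rounds informs about $x$ neighbors, scattered around the tree. Most of them must be held up on the tree, or the node's other neighbors would soon be informed from behind. This requires about $x$ further delays of length $x/D$, and so on. The product $x\cdot(x/D)\cdot(x/D^2)\cdots$ cannot much exceed $n$.

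**New Result #2: Matching Lower Bounds.** We build networks that realize this hierarchy of delays. They are hard for every *myopic* schedule, meaning a central controller that sees only a constant distance beyond the informed nodes. This covers all history-free algorithms, whatever the length of their advertisements. It also covers algorithms with unlimited memory in which uninformed nodes stay passive.

Together, the bounds identify the worst-case cost per token as
$$\min\{1/\alpha,\ e^{\sqrt{2\ln n\ln B}}\}^{1\pm o(1)},$$
provided that $B=n^{o(1)}$ and that $B$ and $1/\alpha$ are superpolylogarithmic (Theorem V.1). Below the threshold, the factor $1/\alpha$ in [1] cannot be substantially improved, even though a fast schedule exists. Above the threshold, it can always be replaced by the threshold. We also obtain the order of the exponent for $B=O(\log n)$, and exact single-rumor exponents for bounded-degree trees of polynomial diameter.

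The lower bounds have two restrictions. They do not apply to algorithms such as [5], in which uninformed nodes explore the network in advance. Also, we prove the extra factor $k$ only for random diffusion in the aMTM.

Several ingredients have precedents. The link between broadcast time and low-degree, low-diameter trees is due to Ravi [9]. The analyses in [1], [2] also track the decay of uninformed degrees. Congested high-degree nodes drive the examples in [2], [11], and limited knowledge radius is studied in [12], [13]. To our knowledge, the recurrence on delays and the matching recursive construction are new.

## II. Preliminaries

We write $\log$ for $\log_2$ and $x^+$ for $\max\{x,0\}$.

**Graphs and Vertex Expansion.** The network is a connected graph $G=(V,E)$ with $n\ge2$ nodes and maximum degree $\Delta$. Let $N(u)$ be the neighbor set of $u$, and let $L=\lfloor\log\Delta\rfloor+1$. For $X\subseteq V$, let $\partial X$ be the set of nodes outside $X$ with a neighbor in $X$. The vertex expansion is the minimum of $|\partial X|/|X|$ over $0<|X|\le n/2$.

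**Trees and Broadcast Time.** A *$(d,D)$-tree* is a spanning tree with maximum degree at most $d$ and diameter at most $D$. The *broadcast time* is the length of the best MTM schedule for one rumor from the worst source.

A node has at most two connections per round, so broadcast time at most $B$ yields a $(2B+1,2B)$-tree. Conversely, a $(d,D)$-tree gives broadcast time at most $dD$. Edge coloring and standard pipelining on it spread $k$ tokens in $O(d(k+D))$ rounds.

**The Threshold Function.** For $x\ge2$, define
$$\Psi(n,x)=\min_{q\in\{1,2,\dots\}}n^{1/q}\,x^{(q-1)/2}.$$

**Lemma II.1.** $\;x^{-1/2}\,e^{\sqrt{2\ln n\ln x}}\le\Psi(n,x)\le e^{\sqrt{2\ln n\ln x}}$.

**Useful Probability Results.** *With high probability* (w.h.p.) means with failure probability polynomially small in $n$. We use one tail bound. Both lemmas of this section are proved in Appendix A.

**Lemma II.2.** Let events $E_1,E_2,\dots$ be revealed in order, and let $p_j\ge0$ be determined before $E_j$ is revealed. Suppose that, whenever no earlier event has occurred, $E_j$ fails with conditional probability at most $e^{-p_j}$. Then with probability at least $1-e^{-h}$, there is no $s$ such that $E_1,\dots,E_s$ all fail and $p_1+\dots+p_s\ge h$.

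## III. Synchronous Gossip

This section proves the upper bound and the single-rumor lower bound in the MTM.

### A. The Model and the Problem

We use the version of the MTM in [1]. In each round, every node advertises to its neighbors and may then propose a connection to one of them. A node that receives proposals accepts exactly one, chosen arbitrarily. A token received in a round can be forwarded from the next round on.

In the gossip problem, each of $k$ tokens starts at one or more nodes, and every node must learn all of them. We write $T_u$ for the current token set of $u$.

### B. The Random Diffusion Gossip Algorithm

Node $u$ advertises its identifier, the size of $T_u$, and a hash of $T_u$. As in [1], hashes are assumed not to collide. The *candidates* of $u$ are the neighbors that advertise the smallest size among those advertising a hash different from its own. If there are candidates, $u$ proposes to one uniformly at random.

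If the proposer has a token that the acceptor lacks, the acceptor receives one such token. Otherwise the proposer receives a token it lacks, if there is one. The choice of token is arbitrary. The direction of transfer is left open in [1], but the analysis there needs an acceptor of minimum size to gain a token, so we make this convention explicit.

We cite the following result and use it only in Section V.

**Theorem III.1 ([1]).** On a network with vertex expansion $\alpha$, random diffusion solves gossip w.h.p. in $O((k/\alpha)\log n\log^2\Delta)$ rounds in the MTM, and in $O((k/\alpha)\log n\log^2\Delta\cdot\delta_{max})$ time in the aMTM.

### C. Analysis

We prove a bound in which expansion does not appear.

**Theorem III.2.** On a network with a $(d,D)$-tree, random diffusion solves gossip w.h.p. in $O\big(kdL\log n\cdot\Psi(n,8DL)\big)$ rounds.

Start at any moment when the minimum token set size is some $i<k$. Call a node *informed* if it has more than $i$ tokens. We allow one warm-up round and number the following rounds as *phases* $t=0,1,\dots$. Let $S_t$ be the informed set at the start of phase $t$, and let $\deg_t(u)=|N(u)\setminus S_t|$.

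A node $u$ is *busy* in phase $t$ if $u\in S_t$ and $\deg_t(u)>0$. The *load* on a set $I\subseteq V\setminus S_t$ is
$$\lambda_t(I)=\sum_{u\text{ busy in phase }t}\frac{|N(u)\cap I|}{\deg_t(u)}.$$
While $I$ contains no informed node, its load can only increase. The next lemma is the only property of the algorithm that we need.

**Lemma III.3.** The set $S_0$ is nonempty. Given any history up to the start of phase $t$, every $I\subseteq V\setminus S_t$ satisfies
$$\Pr[I\cap S_{t+1}=\emptyset]\le e^{-\lambda_t(I)}.$$

*Proof.* An uninformed node that receives a proposal accepts one from a node whose set is different and at least as large. It therefore becomes informed.

If nobody is informed before the warm-up round, the sets are not all equal, because $i<k$. Some proposal is then made in that round, so $S_0\ne\emptyset$.

In phase $t$, the busy nodes independently propose to uniformly random uninformed neighbors. They all miss $I$ with probability $\prod_u(1-|N(u)\cap I|/\deg_t(u))\le e^{-\lambda_t(I)}$. ∎

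Fix a $(d,D)$-tree and root it at a node of $S_0$. List the nodes in depth-first preorder, and call a nonempty set of consecutive nodes an *interval*. Fix a constant $c\ge1$ and put $h=(c+2)\ln n$, so that $h\ge L$.

There are at most $n^2$ intervals. By Lemmas II.2 and III.3, with probability at least $1-n^{-c}$,
$$\sum_{t:\ I\cap S_{t+1}=\emptyset}\lambda_t(I)\le h\qquad\text{for every interval } I. \tag{1}$$
We assume (1) from now on and argue deterministically.

An uninformed node with an informed neighbor has load at least $1/\Delta$, so (1) implies that every node is eventually informed. Let $\tau(v)$ be the least $t$ with $v\in S_t$. The *delay* of a tree edge $e=\{u,v\}$ is $w(e)=|\tau(u)-\tau(v)|$. We study the nonincreasing function
$$F(x)=\sum_{\text{tree edges }e}(w(e)-x)^+ .$$
We first show that long delays force load onto nodes that remain uninformed.

**Lemma III.4.** For every integer $p\ge1$,
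$$F(pL)\le2d\sum_{t\ge0}\lambda_t(V\setminus S_{t+p}).$$
Moreover, $F(0)\le3dnh$.

*Proof.* Let $b(u)$ be the number of phases in which $u$ is busy. The delay of an edge is at most $b(u)$ for its earlier endpoint $u$. Hence $F(pL)\le d\sum_u(b(u)-pL)^+$. By definition,
$$\lambda_t(V\setminus S_{t+p})=\sum_{u\text{ busy in phase }t}\frac{\deg_{t+p}(u)}{\deg_t(u)}.$$
A busy node's uninformed degree lies between $1$ and $\Delta$ and never increases. So in each residue class modulo $p$, at most $L$ of its busy phases have this ratio below $1/2$. Summed over $t$, node $u$ contributes at least $(b(u)-pL)^+/2$. This proves the first claim.

For $p=1$, applying (1) to single nodes gives $\sum_t\lambda_t(V\setminus S_{t+1})\le nh$. Thus $F(0)\le F(L)+nL\le3dnh$. ∎

The main step is to show that such load forces many shorter delays.

**Lemma III.5.** Let $A=32dhL$ and $M=8DL$. For every $x>0$,
$$F(x)\le\frac Ax\,F\!\left(\frac xM\right).$$

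*Proof.* If $x<2L$, then $A/x\ge1$ and the claim follows from monotonicity. Otherwise let $\ell=\lfloor x/(2L)\rfloor$, so that $\ell\ge x/(4L)$.

A *gap at time $s$* is a maximal interval disjoint from $S_s$. It is *stalled* if it contains a node outside $S_{s+\ell}$. Let $g_s$ be the number of stalled gaps at time $s$.

**Each gap carries little load.** Let $I$ be a gap at time $t+\ell$. Each of the phases $t,\dots,t+\ell-1$ contributes at least $\lambda_t(I)$ to the sum in (1), so $\lambda_t(I)\le h/\ell$. The stalled gaps at time $t+\ell$ cover $V\setminus S_{t+2\ell}$. Therefore
$$\lambda_t(V\setminus S_{t+2\ell})\le\frac h\ell\,g_{t+\ell}. \tag{2}$$

**Stalled gaps need their own delays.** Put $a=\ell/(2D)$. Consider a tree edge whose endpoints have $\tau$-values $\tau^-\le\tau^+$. Call it *waiting* at a real time $\theta$ if $\tau^-\le\theta<\tau^+$, and *overdue* if $\tau^-+a\le\theta<\tau^+$. If $\omega(\theta)$ is the number of overdue edges, then $\int\omega(\theta)\,d\theta=F(a)$.

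Fix $s$. For each stalled gap, let $u$ be the node just before it in the preorder. This node exists because the root is informed, and $\tau(u)\le s$. Choose a node $v$ in the gap with $\tau(v)>s+\ell$.

At every $\theta\in[s,s+\ell)$, some edge of the tree path from $u$ to $v$ is waiting. The path has at most $D$ edges, and each is waiting without being overdue for time at most $a$. So for at least $\ell/2$ of this time, the path contains an overdue edge.

The path lies within the part of the depth-first walk between the first visits to $u$ and $v$. These parts are disjoint for different gaps, and the walk uses each edge twice. Hence each edge lies on at most two of the chosen paths, and
$$g_s\cdot\frac\ell2\le2\int_s^{s+\ell}\omega(\theta)\,d\theta.$$
Each $\theta$ lies in $[s,s+\ell)$ for at most $\ell$ integers $s$. Summing over $s$ gives $\sum_sg_s\le4F(a)$.

Now apply Lemma III.4 with $p=2\ell$, followed by (2):
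$$F(x)\le F(2\ell L)\le\frac{8dh}{\ell}\,F\!\left(\frac{\ell}{2D}\right)\le\frac Ax\,F\!\left(\frac xM\right).\qquad∎$$

*Proof (of Theorem III.2).* Let $\tau^*=\max_v\tau(v)$, and suppose $\tau^*>0$. The tree path from the root to a last informed node has at most $D$ edges and total delay at least $\tau^*$. Hence $F(\tau^*/M)\ge\tau^*/2$.

For any integer $q\ge1$, apply Lemma III.5 a total of $q-1$ times, and then use the bound on $F(0)$:
$$\frac{\tau^*}2\le3dnh\prod_{j=1}^{q-1}\frac{AM^j}{\tau^*}.$$
This gives $(\tau^*)^q\le nA^qM^{q(q-1)/2}$. Minimizing over $q$ yields $\tau^*\le A\,\Psi(n,M)$.

So, whatever the past, a block of $1+\lceil A\Psi(n,M)\rceil$ rounds raises the minimum token set size with probability at least $1-n^{-c}$. Among $2k$ consecutive blocks, $k$ or more fail with probability at most $(4n^{-c})^k$. Otherwise gossip is complete. ∎

### D. Lower Bound for Myopic Schedules

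We now consider a single rumor, and call a node informed if it holds the rumor. Fix a constant $\rho\ge2$. Hidden constants in the lower bounds may depend on $\rho$.

**Definition III.6.** A *myopic schedule* is a randomized central controller. Before each round it is shown the informed set and every edge with an endpoint within distance $\rho$ of that set. Using everything shown so far, it lets each informed node pass the rumor to at most two neighbors.

Call an algorithm *history-free* if it has the following form.

- An advertisement is a randomized function of the node's identifier and token set.
- A proposal is a randomized function of these and of the advertisements just received.
- Connections carry only tokens.

Let conflicts be resolved uniformly at random, or by any rule based on the proposers' advertisements. The progress of a rumor in one round then depends only on proposals made within distance two of the informed set. Such an algorithm is therefore a myopic schedule, even with shared randomness and unbounded advertisements. So is any algorithm, with any amount of memory, in which uninformed nodes advertise only their identifiers and make no proposals.

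Let $K=12\cdot2^{\lceil2\sqrt{\log n}\rceil}$.

**Theorem III.7.** Let $n$ be sufficiently large, let $m\ge\sqrt{\log n}$ be an integer, and let $m\le\Gamma\le\Psi(n,m)/(8K)$. There is a distribution on $n$-node networks, with a fixed source, such that:

1. Every network has a $(4,O(m\sqrt{\log n}))$-tree.
2. Every network has vertex expansion $\Omega\big(1/(\Gamma^{1+1/\log m}\log n)\big)$.
3. Every myopic schedule needs at least $\Gamma/2$ rounds with probability at least $1-1/n$.

Put $r=\lfloor\log_m\Gamma\rfloor$, $t_0=\lfloor\Gamma/m^r\rfloor$ and $t_j=t_0m^j$. Then $r\ge1$, $1\le t_0<m$ and $\Gamma/2\le t_r\le\Gamma$.

**The Gadgets.** Each gadget has an *entry* and an *exit*. The gadget $G_0$ is a path with $t_0+\rho+1$ edges between them. For $j\ge1$, the gadget $G_j$ consists of an entry, $2m$ *stages* in series, and an exit. A stage has four parts.

- A *hub* node.
- $f_j=Kt_{j-1}$ *branches*. Each is a path with $\rho+1$ edges from the hub to the entry of a new copy of $G_{j-1}$, together with that copy.
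- A *collector*. This is a balanced binary tree whose leaves are the exits of the copies, followed by a path with $2(\rho+1)$ edges from its root.
- A *chord*. This edge joins the midpoint of the collector's path to the entry of the copy in one uniformly random branch, called the *chord branch*.

The hub and the exits of the copies do not count as branch nodes. The entry of $G_j$ is adjacent to the first hub. The last node of each collector is adjacent to the next hub, or to the exit of $G_j$. All chords are chosen independently.

A schedule that knows the chords can cross a stage in constant time. A myopic schedule must either search through the branches or cross a smaller gadget. Both take about $t_{j-1}$ rounds.

**Adding Expansion.** Ignore the chords and orient $G_r$ from entry to exit. Every node other than a hub or the final exit has one out-neighbor, which we call its parent. Let a hub's parent be the first node of its first branch. This defines a spanning tree $\mathcal R$ rooted at the exit.

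Let $\Lambda$ be the maximum number of nodes on a directed path. Let $\operatorname{desc}(v)$ count the descendants of $v$ in $\mathcal R$, including $v$. We obtain the network as follows.

- Replace each $v$ by a clique $Q_v$ of $\lceil\operatorname{desc}(v)/\Lambda\rceil$ nodes, one of which is its *representative*.
- Enlarge the clique of the final exit until there are exactly $n$ nodes.
- For each edge of $\mathcal R$, join the two cliques completely.
- For every other edge of $G_r$, including the chords, join only the two representatives.

The entry of $G_r$ has a one-node clique, and this node is the source. Identifiers are fixed before the chords are chosen. The following lemma is proved in Appendix B.

**Lemma III.8.** The construction has at most $n$ nodes before the exit's clique is enlarged. The resulting network satisfies items 1 and 2 of Theorem III.7.

To analyze a schedule, call a node $v$ of $G_r$ informed if some node of $Q_v$ is informed. The rumor then crosses at most one edge of $G_r$ per round. A hub passes it into at most three branches per round: the first branch, and two more through its representative. Distances in the network are at least the corresponding distances in $G_r$.

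**Lemma III.9.** Suppose that a round starts with no informed node in the chord branch or collector of some stage. Then deleting that stage's chord changes neither what the controller sees nor what it can do in that round.

*Proof.* Any path from an endpoint of the chord to a node outside the chord branch and collector has at least $\rho+1$ edges. Indeed, it must reach the hub, cross the whole copy in the chord branch, or traverse half of the collector's path. So both endpoints are farther than $\rho$ from the informed set, with or without the chord. ∎

Let $\sigma$ be a stage of a copy $C$ of $G_j$, and suppose its hub is informed in round $o$. The *remainder* of $\sigma$ consists of its collector, the later stages of $C$, and the exit of $C$.

Call $\sigma$ *lucky* if its chord branch receives its first informed node in a round that is no later than $o+t_{j-1}$ and starts with the remainder entirely uninformed.

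**Lemma III.10.** Each stage is lucky with probability at most $3/K$. With probability at least $1-1/n$, every gadget copy has fewer than $m$ lucky stages.

*Proof.* Fix the controller's random bits and all chords except that of $\sigma$. Consider the execution with that chord omitted. While the collector is uninformed, a branch can be entered only from the hub. So at most $3t_{j-1}$ branches are first entered by round $o+t_{j-1}$ in rounds that start with the collector uninformed. Call this set of branches $J$.

If $\sigma$ is lucky, Lemma III.9 shows that the real execution agrees with this one through the round in which the chord branch is entered. The chord branch then belongs to $J$. This has conditional probability at most $3t_{j-1}/f_j=3/K$.

Whether $\sigma$ is lucky is decided in rounds that start with its remainder uninformed. By Lemma III.9, it does not depend on the chords of the later stages of $C$.

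Now take any $m$ stages of $C$, and condition on all chords except that of the last one. The luck of the other $m-1$ stages is then determined. By induction, all $m$ are lucky with probability at most $(3/K)^m$.

Thus $C$ has $m$ lucky stages with probability at most
$$4^m(3/K)^m\le2^{-2m\sqrt{\log n}}\le n^{-2}.$$
There are at most $n$ copies, so a union bound finishes the proof. ∎

**Lemma III.11.** Suppose that every gadget copy has fewer than $m$ lucky stages. Let $C$ be a copy of $G_j$.

(a) Let $\sigma$ be a stage of $C$ that is not lucky, with hub informed in round $o$. If its collector is first reached in a round $b$ that starts with the exit of $C$ uninformed, then $b\ge o+t_{j-1}$.

(b) If the exit of $C$ is first informed in round $z$ by its neighbor inside $C$, then the entry of $C$ was informed by round $z-t_j$.

*Proof.* We use induction on $j$. For $j=0$ there are no stages, and (b) follows from the length of the path.

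Let $j\ge1$. While the exit of $C$ is uninformed, the rumor can enter $C$ only at its entry, so it passes through the stages in order.

In (a), the remainder of $\sigma$ is therefore uninformed at the start of round $b$. The collector is reached in one of two ways.

- *Through the chord.* The chord branch was then entered before round $b$. Since $\sigma$ is not lucky, this happened after round $o+t_{j-1}$.
- *At the exit of a copy of $G_{j-1}$, from inside that copy.* The entry of this copy was informed after round $o$. By induction, it was informed by round $b-t_{j-1}$.

Both cases give (a).

For (b), the periods from informing a hub to reaching its collector are disjoint. They all lie between the informing of the entry and round $z$. By (a), at least $m$ of them have length at least $t_{j-1}$, for a total of $mt_{j-1}=t_j$. ∎

*Proof (of Theorem III.7).* Items 1 and 2 are Lemma III.8. The exit of $G_r$ can be informed only from inside $G_r$. By Lemmas III.10 and III.11, with probability at least $1-1/n$ this takes at least $t_r\ge\Gamma/2$ rounds. ∎

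## IV. Asynchronous Gossip

We now transfer the upper bound to the aMTM, and show that its factor $k$ is needed there.

### A. The Asynchronous Mobile Telephone Model

In the aMTM [1], [4], each node runs a loop. It updates its advertisement, passes the advertisements received since its previous iteration to a function Select, and attempts a connection to the node returned, if any. For random diffusion, Select applies the rule of Section III-B to its input, which may be empty.

A node rejects a proposal exactly when a connection that it accepted earlier is still open. The parameter $\delta_{max}$ is the sum of the maximum times needed to deliver an advertisement, resolve a proposal, and transfer a token. The scheduler may make any of these faster. It may adapt to the past, but cannot see future random choices. Only finitely many events occur in a bounded time.

Each loop iteration takes $O(\delta_{max})$ time, and a node hears from each neighbor at least once every $\delta_{max}$ time. For a suitable $\delta=O(\delta_{max})$, the model's guarantees thus give three properties.

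- **(A1)** For adjacent $u,v$, every time interval of length $\delta$ contains a Select call of $u$ whose input includes an advertisement of $v$.
- **(A2)** An advertisement used by a call at time $\theta$ describes its sender at some time in $[\theta-\delta,\theta]$.
- **(A3)** The proposal made by a call at time $\theta$ is resolved, and any resulting connection is finished, by time $\theta+\delta$.

### B. Analysis

**Theorem IV.1.** On a network with a $(d,D)$-tree, asynchronous random diffusion solves gossip w.h.p. in time $O\big(kdL\log n\cdot\Psi(n,8DL)\cdot\delta_{max}\big)$.

*Proof.* Replace the warm-up round and each phase by a period of length $5\delta$. It suffices to prove Lemma III.3 again. Consider a period starting at time $\theta_0$, and call $[\theta_0+2\delta,\theta_0+3\delta]$ its *window*.

**A node selected in the window is informed by the end of the period.** Suppose a call at time $\theta$ in the window returns $v$, and $v$ is uninformed at the end of the period. Then $T_v$ has size $i$ and is constant throughout the period.

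When the proposal arrives, $v$ either accepts it or is already serving another. By (A3), in both cases $v$ is the acceptor in a connection that some node $w$ selected at a time $\theta'\in[\theta-\delta,\theta+\delta]$.

By (A2), the advertisement that $w$ used describes $v$ at a time no earlier than $\theta_0$. Hence $T_w\ne T_v$ at time $\theta'$. Since $|T_w|\ge i$, node $w$ has a token that $v$ lacks. So $v$ gains a token by time $\theta'+\delta\le\theta_0+5\delta$, a contradiction.

**The warm-up period informs a node.** If nobody is informed at its end, all sets are constant during it, and two adjacent nodes have different sets. By (A1) and (A2), some call in the window returns a node. This contradicts the previous step.

**The load bound holds.** Consider phase $t$ and a set $I\subseteq V\setminus S_t$. List, in order, the calls that nodes of $S_t$ make during the window. Let $p_j$ be the conditional probability that the $j$th call returns a node of $I$.

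By (A2), every advertisement in such a call by $u$ reports size at least $i$. Those reporting size $i$ come from $N(u)\setminus S_t$. So if the input includes a node $v$ that is still uninformed, then $v$ is one of at most $\deg_t(u)$ candidates.

Suppose $I\cap S_{t+1}=\emptyset$. By the first step, no listed call returns a node of $I$. By (A1), each adjacent pair $u\in S_t$, $v\in I$ contributes at least $1/\deg_t(u)$ to $\sum_jp_j$. Hence $\sum_jp_j\ge\lambda_t(I)$. By Lemma II.2, this has probability at most $e^{-\lambda_t(I)}$. ∎

### C. Lower Bound for Many Tokens

The scheduler can make random diffusion repeat its search for every token.

**Theorem IV.2.** Under the hypotheses of Theorem III.7, one of its networks has the following property. For every $k\ge1$ and every rule for choosing tokens, there is a scheduler under which asynchronous random diffusion, started with all tokens at the source, takes $\Omega(k(\Gamma/m)\,\delta_{max})$ time with probability $1-o(1)$.

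*Proof.* Let $s$ be the source and $g$ the first hub. Both have one-node cliques, and $g$ is the only neighbor of $s$.

Let $\mathcal P$ be synchronous random diffusion for one rumor, with uniformly random acceptance, started with $s$ and $g$ informed. Apart from an initial round that informs $g$, this is a myopic schedule.

Call a run of $\mathcal P$ *slow* if each of its first $t_{r-1}$ rounds starts with the first stage's collector uninformed. By Lemmas III.10 and III.11(a), a run is slow with probability at least $1-\varepsilon$, where $\varepsilon=3/K+1/n$. By averaging, fix a network for which this holds.

The scheduler can simulate a round as follows. It delivers chosen current advertisements and lets the nodes select. It then delivers the proposals in a chosen order, keeping accepted connections open until all proposals have arrived. Finally, it completes the transfers and lets every node refresh its advertisement.

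Set each of the three delay bounds to $\delta_{max}/3$. A *long* round delivers all advertisements at its start and lasts $\delta_{max}/10$. A *short* round may deliver only some advertisements. Consecutive short rounds last at most $\delta_{max}/10$ in total. These timings respect the delay bounds.

The execution has $k$ epochs. Each starts with all nodes other than $s$ holding the same set, and has three steps.

1. In one short round, deliver only the advertisement of $s$ to $g$. Then $g$ obtains exactly one new token $x$.
2. Run $t_{r-1}$ long rounds, stopping early if $x$ reaches the first stage's collector. Each node accepts a uniformly random proposer other than $s$.
3. Run $n$ short rounds that deliver all advertisements except those between $s$ and $g$.

We check that step 2 is legal. At most $3t_{r-1}<f_r$ branches are entered during it, so some branch is always free of $x$. The representative of that branch's first node has $g$ as its only candidate, and proposes to $g$. The scheduler can therefore deliver any proposal from $s$ last, so that it is rejected.

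Also, $g$ sees a neighbor with a smaller set, so it does not propose to $s$. Thus only $x$ moves, and it moves exactly as the rumor does in $\mathcal P$.

In step 3, each round gives $x$ to at least one more node until all nodes have it. This restores the condition for the next epoch.

The epochs are independent runs of $\mathcal P$. By Markov's inequality, at least half are slow with probability at least $1-2\varepsilon$. Each slow epoch contains $t_{r-1}\ge\Gamma/(2m)$ long rounds that start before gossip is complete. ∎

## V. Tight Bounds

We finish by combining the results. A quantity is *superpolylogarithmic* if it eventually exceeds every fixed power of $\log n$.

**Theorem V.1.** Let $B=n^{o(1)}$, and let $B$ and $1/\alpha$ be superpolylogarithmic. Put
$$\Phi=\min\{1/\alpha,\ e^{\sqrt{2\ln n\ln B}}\}.$$
Consider the $n$-node networks with vertex expansion at least $\alpha$ and broadcast time at most $B$.

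(a) On each of them, random diffusion solves gossip w.h.p. in $k\Phi^{1+o(1)}$ rounds in the MTM, and in $k\Phi^{1+o(1)}\delta_{max}$ time in the aMTM.

(b) Every myopic schedule needs $\Phi^{1-o(1)}$ rounds w.h.p. to spread one rumor on one of them.

(c) On one of them, for every $k$ and every token rule, some initial placement and scheduler force asynchronous random diffusion to take $k\Phi^{1-o(1)}\delta_{max}$ time with probability $1-o(1)$.

*Proof.* For (a), Theorem III.1 gives the term $1/\alpha$. For the other term, apply Theorems III.2 and IV.1 with $d=2B+1$ and $D=2B$. Then use Lemma II.1, noting that $\ln(16BL)=(1+o(1))\ln B$ and $\ln(B\log^2n)=o(\sqrt{\ln n\ln B})$.

For (b) and (c), let $\phi=\ln\Phi$. Then $\phi=\omega(\ln\ln n)$ and $\phi=o(\ln n)$. Choose
$$m=\min\left\{\left\lfloor\frac{B}{\log n}\right\rfloor,\ \left\lceil e^{\phi^2/(2\ln n)}\sqrt{\log n}\right\rceil\right\}.$$
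For large $n$ we have $m\ge\sqrt{\log n}$. Also $\ln m=o(\phi)$ and $\sqrt{2\ln n\ln m}\ge(1-o(1))\phi$. Since $\ln(8K\sqrt m)=o(\sqrt{\ln n\ln m})$, Lemma II.1 gives $\Psi(n,m)/(8K)\ge\Phi^{1-o(1)}$.

For any fixed $0<\eta<1$, we may therefore take $\Gamma=\Phi^{1-\eta}$ in Theorems III.7 and IV.2. The networks have broadcast time $O(m\sqrt{\log n})$, which is at most $B$. Their expansion is at least $\Phi^{-1+\eta-o(1)}$, which is at least $\alpha$. Both $\Gamma/2$ and $\Gamma/m$ equal $\Phi^{1-\eta-o(1)}$. Letting $\eta$ tend to zero slowly proves the claims. ∎

The barrier remains when the broadcast time is as small as it can be, up to a constant factor.

**Corollary V.2.** Let $B=C\log n$ for a sufficiently large constant $C$, and let $1/\alpha$ be superpolylogarithmic. Then part (a) of Theorem V.1 holds with $\Phi=\min\{1/\alpha,e^{2\sqrt{\ln n\ln\ln n}}\}$. Parts (b) and (c) hold with $\Phi=\min\{1/\alpha,e^{\sqrt{\ln n\ln\ln n}}\}$, on networks where gossip can be scheduled in $O(k+\log n)$ rounds.

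*Proof.* Repeat the previous proof. For (a), use $\ln(16BL)\le(2+o(1))\ln\ln n$. For (b) and (c), take $m=\lceil\sqrt{\log n}\rceil$, which gives a $(4,O(\log n))$-tree. ∎

We do not determine the constant in this exponent, which lies between $1$ and $2$. For trees of polynomial diameter, the single-rumor exponent is exact.

**Corollary V.3.** Fix $0<\beta<1$, and let
$$\gamma(\beta)=\min_{q\in\{1,2,\dots\}}\left(\frac1q+\frac{\beta(q-1)}2\right).$$
Over networks with a $(4,n^\beta)$-tree, the worst-case number of rounds to spread one rumor w.h.p. is $n^{\gamma(\beta)\pm o(1)}$, both for random diffusion and for the best myopic schedule.

*Proof.* Theorem III.2 gives the upper bound. For the lower bound, apply Theorem III.7 with $m=\lfloor n^\beta/\log n\rfloor$ and $\Gamma=\Psi(n,m)/(8K)=n^{\gamma(\beta)-o(1)}$. The condition $\Gamma\ge m$ holds because $\gamma(\beta)>\beta$. ∎

For example, when $\beta=1/6$ a schedule of length $O(n^{1/6})$ exists, while the best myopic schedule needs $n^{1/2\pm o(1)}$ rounds in the worst case.

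## Appendix

### A. Omitted Proofs from Section II

*1) Proof of Lemma II.1.* The logarithm of the $q$th term is
$$\frac{\ln n}{q}+\frac{(q-1)\ln x}{2}.$$
By the arithmetic-geometric mean inequality, it is at least $\sqrt{2\ln n\ln x}-(\ln x)/2$. For $q=\lceil\sqrt{2\ln n/\ln x}\rceil$, each of the two summands is at most $\sqrt{(\ln n\ln x)/2}$. ∎

*2) Proof of Lemma II.2.* Let $Y_s=\exp(p_1+\dots+p_s)$ if $E_1,\dots,E_s$ all fail, and let $Y_s=0$ otherwise. This is a nonnegative supermartingale with $Y_0=1$. By Ville's maximal inequality, it ever reaches $e^h$ with probability at most $e^{-h}$. ∎

### B. Omitted Proofs from Section III

*1) Proof of Lemma III.8.*

**Size of the gadget.** Let $N_j$ be the number of nodes of $G_j$. A stage has $f_j(N_{j-1}+\rho+1)+2(\rho+1)$ nodes. Since $N_{j-1}\ge\rho+3$ and $f_j\ge\rho+2$, this is at most $2f_jN_{j-1}-1$. Hence
$$N_j\le4mf_jN_{j-1}=4Kt_jN_{j-1}.$$
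Also $N_0\le4Kt_0$.

Write $P=\Psi(n,m)$. The bound on $\Gamma$ gives $4Kt_j\le P/(2m^{r-j})$. Taking $q=r+1$ in the definition of $\Psi$, we obtain
$$N_r\le\frac{P^{r+1}}{2^{r+1}\,m^{r(r+1)/2}}\le\frac n2.$$
In particular, $\sum_{j=1}^r\log f_j\le\log N_r\le\log n$. Lemma II.1 and $m\ge4$ also give $r\le\sqrt{\log n}$.

**Size of the network.** Each node has at most $\Lambda$ ancestors in $\mathcal R$, counting itself. Before the exit's clique is enlarged, every $v$ therefore satisfies
$$\sum_{x\text{ descendant of }v}|Q_x|\le\operatorname{desc}(v)+\frac1\Lambda\sum_{x\text{ descendant of }v}\operatorname{desc}(x)\le2\operatorname{desc}(v).$$
At the root, this bounds the number of nodes by $2N_r\le n$. It also gives
$$\sum_{x\text{ descendant of }v}|Q_x|\le2\Lambda|Q_v|, \tag{3}$$
which remains true after the root's clique is enlarged.

**The spanning tree.** In every stage, delete the edges from the hub to all branches except the chord branch. The remaining subgraph of $G_r$ has maximum degree three.

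Within a copy of $G_j$, start at the exit and walk backward using the chords. This reaches every hub and collector midpoint of the copy's own stages in $O(m)$ steps. From a midpoint, the exit of each smaller copy is at most $\log f_j+O(1)$ steps away. The path leading to that smaller copy is within $\rho$ steps of its entry.

By induction, every node of $G_r$ is within distance
$$O(m(r+1))+\sum_j\log f_j=O(m\sqrt{\log n})$$
of the exit in this subgraph. Take a breadth-first tree of the subgraph on the representatives. From each representative, hang a balanced binary tree on the rest of its clique. The result is a $(4,O(m\sqrt{\log n}))$-tree.

**Expansion.** Let $0<|X|\le n/2$ and $Y=\partial X$. Call $v$ *covered* if $Q_v\subseteq Y$. Let $U$ be the union of the cliques of all covered nodes and their descendants. Applying (3) to the topmost covered nodes gives $|U|\le2\Lambda|Y|$.

The set $V\setminus(U\cup Y)$ is empty or induces a connected subgraph, because each clique is completely joined to its parent's clique. This set avoids $\partial X$, so it is either disjoint from $X$ or contained in $X$. In the first case $X\subseteq U$. In the second case $V\setminus X\subseteq U\cup Y$. Both cases give $|X|\le(2\Lambda+1)|Y|$.

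It remains to bound $\Lambda$. Let $\Lambda_j$ be the corresponding quantity for $G_j$. Then $\Lambda_0=t_0+\rho+2$ and $\Lambda_j\le2m(\Lambda_{j-1}+\kappa)$ for some $\kappa=O(\log n)$. It follows that $\Lambda_j+2\kappa\le2m(\Lambda_{j-1}+2\kappa)$. Since $2^r\le\Gamma^{1/\log m}$,
$$\Lambda\le(2m)^r(\Lambda_0+2\kappa)=O(2^rt_r\log n)=O\big(\Gamma^{1+1/\log m}\log n\big).$$
The expansion is at least $1/(2\Lambda+1)$, as required. ∎
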